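\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Port-Hamiltonian realizations of passive linear retarded delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the transfer function of a linear retarded delay system without feedthrough is positive real if and only if it has a port-Hamiltonian realization with finitely many state variables and a damping operator of finite memory. No stability, minimality, strictness or commensurability is assumed, but the memory may exceed the given delays and the damping kernel may be a distribution. Under a strictness condition at infinite frequency, the given point delays and a distributed delay on the given interval suffice. The Hamiltonian can be chosen in Lyapunov--Krasovskii form if a small matrix inequality in the port variables is strictly feasible, and only if it is feasible. For commensurate delays, positive realness for all values of the basic delay is equivalent to the existence of one port-Hamiltonian realization, with point delays only, that is valid for all these values. This last equivalence fails for two independent delays.
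\end{abstract}

\section{Introduction}

For linear systems without delays, passivity and port-Hamiltonian (pH) structure describe the same input-output property. The system
\[
\dot\xi(t)=(J-R)\xi(t)+\hat Bu(t),\qquad y(t)=\hat B^\top\xi(t),
\]
with $J=-J^\top$ and $R\geq0$ is passive with storage function $\frac12\|\xi\|^2$. Conversely, every strictly proper positive real rational function has a realization of this form \cite{AV,CGH}. Because of this converse, no passive behavior is lost by working with pH models.

We ask whether the converse survives in the presence of delays. We consider
\begin{equation}\label{eq:sys}
\dot x(t)=A_0x(t)+\sum_{i=1}^qA_ix(t-\tau_i)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
where $A_i\in\R^{n\times n}$, $B,C^\top\in\R^{n\times m}$ and $0<\tau_1<\dots<\tau_q$. Its transfer function is
\begin{equation}\label{eq:G}
G(s)=C(sI-A(s))^{-1}B,
\end{equation}
with $A(s)=A_0+\sum_iA_ie^{-s\tau_i}$. The systems studied by El Haskouki and Gernandt \cite{EG} are the case $A_0=(J-R)H$, $C=B^\top H$.

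A class of pH delay systems was proposed by Breiten, Hinsen and Unger \cite{BHU}, whose starting point is the delay-free equivalence. It was extended to distributed delays in \cite{AFJS}. In both works, the Hamiltonian is a quadratic form in the present state plus a weighted $L^2$-norm of the history. Delay-dependent sufficient conditions for passivity, in the form of linear matrix inequalities (LMIs), are given in \cite{EG,EG2}. These results lead from a given structure to passivity. They leave open which passive systems have a pH model.

Several converse results are known for general systems. Positive real functions have passive realizations on Hilbert spaces \cite{Staffans}, strict frequency inequalities yield quadratic functionals for delay equations \cite{Anikushin}, and Legendre-based LMIs are necessary for stability \cite{BSG}. None of these produces a pH delay equation. The closest earlier work is two-variable network synthesis \cite{Koga,Kummert,Knese}. It applies to delay-independent passivity with one basic delay, and its networks are in general of neutral type.

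Our contributions are the following. They concern transfer functions, so the state dimension may change.
\begin{itemize}
\item The function \eqref{eq:G} is positive real if and only if it has a pH realization whose damping is a passive $L^2$-bounded convolution with finite, possibly longer, memory (Theorem~\ref{thm:general}). There are no further assumptions.
\item If the dissipation is strict at infinite frequency, the realization needs only the delays $\tau_1,\dots,\tau_q$ and a distributed delay on $[0,\tau_q]$ (Theorem~\ref{thm:same}). For one delay it then belongs to the class of \cite{AFJS}, even if passivity depends on the delay.
\item For any number of delays, a positive real $G$ has a realization with a Hamiltonian of the kind used in \cite{BHU,AFJS} if an LMI of size $m(q+1)$ is strictly feasible, and only if it is feasible (Theorem~\ref{thm:same} and Proposition~\ref{prop:necessary}). Feasibility alone is not sufficient.
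\item For commensurate delays, delay-independent positive realness is equivalent to a delay-independent pH realization of retarded type with point delays (Theorem~\ref{thm:independent}). For two independent delays this is false.
\end{itemize}

Section~\ref{sec:ph} introduces the system classes and two tools. Sections~\ref{sec:dependent} and~\ref{sec:independent} treat delay-dependent and delay-independent passivity. Section~\ref{sec:applications} applies the results to mechanical systems and to a passive output constructed in \cite{EG}.

\subsection*{Notation}
We write $\C_+$ for the open right half-plane and $\|\cdot\|_\infty$ for the supremum norm on $\C_+$. For matrices, $\Re F=\frac12(F+F^*)$, and $\col$ stacks blocks vertically. We put $F^\sim(s)=F(-s)^\top$. Rational functions of $s$ have real coefficients.

By $\E_h$ we denote the entire scalar or matrix functions that are real on $\R$ and satisfy $\|F(s)\|\leq c\max\{1,e^{-h\Re s}\}$ for some $c$. By the Paley--Wiener--Schwartz theorem, these are the transfer functions of the $L^2$-bounded convolutions whose kernel is a real distribution supported in $[0,h]$. We use one symbol for the function and the operator. The union $\E=\bigcup_h\E_h$ is closed under sums and products.

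\section{Passivity and port-Hamiltonian systems with delay terms}\label{sec:ph}

In this section, we define the realizations that we seek and reduce their construction to a problem about rational matrices.

\subsection{Port-Hamiltonian delay systems}

A meromorphic matrix function $G$ is \emph{positive real} if it has no poles in $\C_+$ and $\Re G\geq0$ there. Passivity of \eqref{eq:sys} implies that \eqref{eq:G} is positive real \cite[Proposition~2.6]{EG}. This is the only consequence of passivity that we use.

\begin{definition}
A \emph{pH delay system with memory $h$} is a system
\begin{equation}\label{eq:ph}
\dot\xi=\hat A\xi+\hat Bu,\qquad y=\hat B^\top\xi,\qquad \hat A=J-R,
\end{equation}
with finite-dimensional $\xi(t)$, constant real matrices $\hat B$ and $J=-J^\top$, and $R\in\E_h$ with $\Re R(i\omega)\geq0$ for all $\omega\in\R$. It is a \emph{pH realization} of $\hat B^\top(sI-\hat A(s))^{-1}\hat B$.
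\end{definition}

Equivalently, $\hat A\in\E_h$ and $\Re\hat A\leq0$ on $i\R$. This inequality extends to $\C_+$, so the transfer function of \eqref{eq:ph} is positive real. Since $R$ is causal and bounded on $L^2$, Picard iteration gives unique solutions for square integrable histories and inputs.

We need the matrix version of Akhiezer's factorization theorem.

\begin{lemma}[\cite{RR}]\label{lem:factor}
Let $\Phi$ be an entire matrix function of exponential type at most $h$ that is real on $\R$, and bounded and positive semi-definite on $i\R$. Then $\Phi=W^\sim W$ for some, possibly rectangular, $W\in\E_h$.
\end{lemma}

The factor in \cite{RR} has the form $W_1+iW_2$ with $W_1,W_2\in\E_h$. Averaging with the conjugate factorization gives the real factor $\col(W_1,W_2)$.

Write $R+R^\sim=W^\sim W$ and define the Hamiltonian of \eqref{eq:ph} by
\[
\mathcal H(\xi_t)=\tfrac12\|\xi(t)\|^2+\tfrac12\int_t^{t+h}\big\|W(1_{[t-h,t]}\xi)(\theta)\big\|^2\dd\theta .
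\]
Extend the history by zero. Causality and Parseval's identity give $2\int_{-\infty}^t\xi^\top R\xi\dd\theta=\|W(1_{(-\infty,t]}\xi)\|_{L^2}^2$. Hence solutions obey the energy balance
\[
\mathcal H(\xi_{t_1})-\mathcal H(\xi_{t_0})=\int_{t_0}^{t_1}\big(y^\top u-\tfrac12\|W\xi\|^2\big)\dd t .
\]
The following subclass admits a simpler Hamiltonian.

\begin{definition}
The system \eqref{eq:ph} is of \emph{Krasovskii type} if
\[
\hat A(s)=\hat A_0+\int_{(0,h]}e^{-s\theta}K(\theta)\dd\mu(\theta)
\]
for a finite positive measure $\mu$ and an integrable $K$, and there is an integrable $\Theta(\theta)\geq0$ such that
\begin{equation}\label{eq:kras}
2\xi^\top\Big(\hat A_0\xi+\int Kw\dd\mu\Big)+\int\big(\xi^\top\Theta\xi-w^\top\Theta w\big)\dd\mu\leq0
\end{equation}
for all vectors $\xi$ and all bounded Borel functions $w$ on $(0,h]$.
\end{definition}

With $w(\theta)=\xi(t-\theta)$, condition \eqref{eq:kras} is the dissipation inequality for
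\[
\tfrac12\|\xi(t)\|^2+\tfrac12\int_0^h\xi(t-\theta)^\top\Omega(\theta)\xi(t-\theta)\dd\theta,\qquad\Omega(\theta)=\int_{[\theta,h]}\Theta\dd\mu .
\]
These systems are therefore pH in the sense of \cite{AFJS}. For one point delay, \eqref{eq:kras} is the defining LMI of \cite{BHU}.

\subsection{Positive real transfer functions}

For $A\in\E$, the function \eqref{eq:G} satisfies
\begin{equation}\label{eq:expansion}
G(s)=\frac{CB}{s}-\frac{\Pi(s)}{s^2}+O(|s|^{-3}),\qquad\Pi(s):=-CA(s)B,
\end{equation}
as $|s|\to\infty$ in $\overline{\C_+}$. We call $\Pi$ the \emph{port symbol}. The case $G=0$ is trivial, and we exclude it in the proofs.

\begin{lemma}\label{lem:inverse}
Let $A\in\E$ and let \eqref{eq:G} be positive real. Then $CB=T^\top T$ with $T$ of full row rank, and
\[
G=T^\top(sI+Z)^{-1}T,\qquad Z=-A_{11}-A_{12}(sI-A_{22})^{-1}A_{21},
\]
where the $A_{jk}$ are the blocks of $A$ in a basis that depends only on $B$ and $C$. Moreover,
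\[
Z=B_F^\top(sI-J_F)^{-1}B_F+Z_1,
\]
where $J_F=-J_F^\top$ and $Z_1$ is positive real, bounded and analytic on $\overline{\C_+}$. In particular, $Z$ is positive real.
\end{lemma}

\begin{proof}
Letting $s\to\pm i\infty$ and $s\to+\infty$ in \eqref{eq:expansion} shows that $CB$ is symmetric and positive semi-definite. Let $CBv=0$ with $v$ real. The nonnegative harmonic function $v^\top(\Re G)v$ is $O(s^{-2})$ on the positive axis, so it vanishes by Harnack's inequality. Thus $Gv=-G^*v$ is both holomorphic and antiholomorphic. It is therefore constant, and hence zero.

With the pseudoinverse $T^+$ we obtain $G=T^\top G_1T$, where $G_1=(T^+)^\top GT^+$. The input and output matrices of $G_1$ satisfy $C_1B_1=I$. In a suitable basis $B_1=C_1^\top=\col(I,0)$, and the Schur complement formula gives $G_1^{-1}=sI+Z$.

This inverse has nonnegative real part in $\C_+$, and hence no poles there. Since $Z$ is bounded near infinity in $\overline{\C_+}$, it has finitely many poles on $i\R$. They are simple and have positive semi-definite residues. Their principal parts add up to a lossless function $B_F^\top(sI-J_F)^{-1}B_F$. The remainder $Z_1$ is bounded and analytic on $\overline{\C_+}$, with $\Re Z_1\geq0$ on $i\R$ and therefore on $\C_+$.
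\end{proof}

The factor $T$ can be absorbed into $\hat B$. It thus suffices to realize $(sI+Z)^{-1}$.

\subsection{Interconnection with passive networks}

A proper rational matrix $M=[M_{jk}]_{j,k=1}^2$ is a \emph{passive network} if it has no poles in $\C_+$ and
\begin{equation}\label{eq:network}
2\Re y^*v+\|b\|^2-\|a\|^2\geq0\quad\text{for}\quad\begin{bmatrix}v\\a\end{bmatrix}=M(s)\begin{bmatrix}y\\b\end{bmatrix}
\end{equation}
holds for all $y$, $b$ and $s\in\C_+$. Equivalently, its Cayley transform $(\frac{y+v}{\sqrt2},b)\mapsto(\frac{y-v}{\sqrt2},a)$ is a contraction on $\C_+$. The termination $b=\Delta a$ gives $v=\F(M,\Delta)y$, where
\[
\F(M,\Delta)=M_{11}+M_{12}\Delta(I-M_{22}\Delta)^{-1}M_{21}.
\]
We call $\Delta(s)=\int_{[0,h]}e^{-s\theta}K\dd\mu$ a \emph{Krasovskii contraction} if there is $\Theta(\theta)\geq0$ with $\int\Theta\dd\mu\leq I$ and $\|\int Kw\dd\mu\|^2\leq\int w^\top\Theta w\dd\mu$ for all bounded Borel $w$. This implies $\|\Delta\|_\infty\leq1$ and is preserved under block-diagonal sums. By the Cauchy--Schwarz inequality, every scalar kernel of total variation at most one is a Krasovskii contraction.

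\begin{lemma}\label{lem:close}
Let $M$ be a passive network and $D=M_{22}(\infty)$. There are real matrices $\Lambda,E,\Gamma,\hat B$ with
\begin{equation}\label{eq:closed}
2\xi^\top(\Lambda\xi+Eb)\leq\|b\|^2-\|\Gamma\xi+Db\|^2\quad\text{for all }\xi,b
\end{equation}
and the following property. If $\Delta\in\E$, $\|\Delta\|_\infty\leq1$ and $D\Delta$ is nilpotent, then $\hat B$ and
\[
\hat A=\Lambda+E\Delta(I-D\Delta)^{-1}\Gamma
\]
form a pH realization of $(sI+\F(M,\Delta))^{-1}$. It is of Krasovskii type if $D=0$ and $\Delta$ is a Krasovskii contraction.
\end{lemma}

\begin{proof}
By the bounded real lemma \cite{AV}, a rational contraction on $\C_+$ has a realization with state $\eta$ in which $2\eta^\top\dot\eta$ is at most the squared norm of the input minus that of the output. Apply this to the Cayley transform of $M$ and solve for $(v,a)$. This gives a realization of $M$ with $2\eta^\top\dot\eta\leq2y^\top v+\|b\|^2-\|a\|^2$.

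Add the equation $\dot y=u-v$ and put $\xi=\col(y,\eta)$ and $\hat B=\col(I,0)$. We obtain $\dot\xi=\Lambda\xi+Eb+\hat Bu$ and $a=\Gamma\xi+Db$, and \eqref{eq:closed} holds. Setting $b=\Delta a$ gives $\hat A$ and the stated transfer function. Nilpotency gives $\hat A\in\E$, and $\|b\|\leq\|a\|$ gives $\Re\hat A\leq0$.

For the last claim, insert $b=\int_{[0,h]}K\Gamma w\dd\mu$ with $w(0)=\xi$ into \eqref{eq:closed}. This yields \eqref{eq:kras} with the weight $\Gamma^\top\Theta\Gamma$.
\end{proof}

\section{Delay-dependent passivity}\label{sec:dependent}

In this section, the delays are fixed and may be incommensurate.

\subsection{Positive realness implies a port-Hamiltonian realization}

The matrix $\Re G(i\omega)$ may be singular at infinitely many frequencies, so there need not be a margin that absorbs approximation errors. We therefore split off a remainder that contains the spectral factor on both sides.

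\begin{theorem}\label{thm:general}
Let $A\in\E$; in particular, $A$ may come from \eqref{eq:sys}. Then \eqref{eq:G} is positive real if and only if it has a pH realization with some finite memory.
\end{theorem}

\begin{proof}
Only necessity remains to be shown. Let $Z$ and $Z_1$ be as in Lemma~\ref{lem:inverse}.

\emph{Step 1: a scalar denominator.} Put $\psi(s)=(s-1+e^{-s})/s^2$ and $p_0=\det(s\psi I-\psi A_{22})$. Both $(s+1)\psi$ and $(s+1)(s\psi-1)$ belong to $\E$. Hence $(s+1)(1-p_0)\in\E$ and $p_0Z\in\E$. In particular, $p_0$ has finitely many zeros in $\overline{\C_+}$. Let $p_+$ be the monic polynomial with these zeros, counted with multiplicity, and put $p=p_0(s+1)^{\deg p_+}/p_+$. Then $p$ has no zeros in $\overline{\C_+}$, and
\[
p\in\E,\qquad(s+1)(1-p)\in\E,\qquad pZ_1\in\E .
\]
Indeed, these functions are entire, and proper rational factors preserve the growth bound outside a compact set. Lemma~\ref{lem:factor} gives
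\[
\Phi:=pp^\sim(Z_1+Z_1^\sim)=W^\sim W\quad\text{with }W\in\E_h\text{ for some }h.
\]

The kernel of $1-p$ is square integrable and compactly supported. By Wiener's lemma for the half-line, $1/p(s)=1+\int_0^\infty k(t)e^{-st}\dd t$ with $k\in L^1$. Hence $1/(pp^\sim)=f+f^\sim$ on $i\R$, where $f-\frac12$ is the Laplace transform of a real function in $L^1(0,\infty)$. The identity $pf=1/p^\sim-pf^\sim$ continues $pf$ to the left half-plane and shows that $pf\in\E$.

\emph{Step 2: a small remainder.} Choose $t_0\geq h$ so large that
\[
\delta_1:=1-p\Big(1+\int_0^{t_0}k(t)e^{-st}\dd t\Big)=p\int_{t_0}^\infty k(t)e^{-st}\dd t
\]
satisfies $\|\delta_1\|_\infty\leq\frac12$. The two expressions show that $e^{sh}\delta_1\in\E$. For $j\geq1$ put
\[
\delta=\delta_1^j(1-p),\qquad d=(s+1)\delta,\qquad g=d(1-\delta)f .
\]
Since $1-\delta\in p\E$, we have $(1-\delta)f\in\E$. Thus $e^{sh}d$, $e^{sh}g$ and $gW^\sim$ belong to $\E$. The norms $\|\delta\|_\infty$, $\|d\|_\infty$ and $\|g\|_\infty$ tend to zero as $j\to\infty$.

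The function $R_1:=Z_1-\delta f\Phi$ is bounded and analytic on $\C_+$. On $i\R$ it equals $(1-\delta)f\Phi+f^\sim\Phi-Z_1^\sim$, which continues it to the left half-plane with the required growth. Hence $R_1\in\E$, and
\begin{equation}\label{eq:split}
Z_1=R_1+\frac{gW^\sim W}{s+1-d}.
\end{equation}
Let $\kappa=1/(4\|p\|_\infty)$. For large $j$ we have $\|d\|_\infty\leq\frac12$, $\|g\|_\infty\leq\kappa^2$ and
\[
2\Re R_1=\big(|p|^{-2}-2\Re(\delta f)\big)W^*W\geq4\kappa^2W^*W\quad\text{on }i\R .
\]

\emph{Step 3: the realization.} Define
\[
\hat A=\begin{bmatrix}-R_1&-B_F^\top&-\kappa^{-1}gW^\sim\\B_F&J_F&0\\\kappa W&0&-(1-d)I\end{bmatrix}\in\E,\qquad\hat B=\begin{bmatrix}I\\0\\0\end{bmatrix}.
\]
By \eqref{eq:split}, the transfer function is $(sI+Z)^{-1}$. For $\xi=\col(y,\eta,\zeta)$ we find on $i\R$ that
\[
\Re\xi^*\hat A\xi\leq-2\kappa^2\|Wy\|^2+2\kappa\|Wy\|\|\zeta\|-\tfrac12\|\zeta\|^2\leq0 .\qedhere
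\]
\end{proof}

\subsection{Realizations with the given delays}

We return to \eqref{eq:sys}. Its port symbol is $\Pi(s)=\Pi_0+\sum_i\Pi_ie^{-s\tau_i}$ with $\Pi_i=-CA_iB$. If $G$ is positive real, then $\omega^2\Re G(i\omega)=\Re\Pi(i\omega)+o(1)$ by \eqref{eq:expansion}. Almost periodicity gives $\Re\Pi(i\omega)\geq0$ for all $\omega$. We now assume the strict version,
\begin{equation}\label{eq:high}
\inf_{\omega\in\R}\lambda_{\min}\big(\Re\Pi(i\omega)\big)>0 .
\end{equation}
For positive real $G$ this means $\liminf_{\omega\to\infty}\lambda_{\min}(\omega^2\Re G(i\omega))>0$. It permits poles on $i\R$, lossless frequencies and unstable hidden modes. We also use the \emph{port LMI}
\begin{equation}\label{eq:port}
\begin{bmatrix}\Pi_0+\Pi_0^\top-\sum_{i=1}^q\Theta_i&\begin{bmatrix}\Pi_1&\cdots&\Pi_q\end{bmatrix}\\ \ast&\diag(\Theta_i)_{i=1}^q\end{bmatrix}\geq0
\end{equation}
for symmetric $\Theta_i\in\R^{m\times m}$, where $\ast$ is determined by symmetry. Its strict feasibility implies \eqref{eq:high}.

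The next lemma writes a strictly proper delay system exactly as a rational function plus a small terminated network. It uses the splitting known from predictor control \cite{WI}. Replacing a delay by a rational function and a small uncertainty is also familiar from robust stability analysis \cite{ZKT}.

\begin{lemma}\label{lem:lumped}
Let $Y=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$, where $\mathcal A,\mathcal B,\mathcal C$ are linear combinations of $1,e^{-s\tau_1},\dots,e^{-s\tau_q}$ with real matrix coefficients. For every $\gamma>0$ we can write
\[
Y=Y_0+\gamma\F(S,\Delta),\qquad\|\F(S,\Delta)\|_\infty\leq1 .
\]
Here $Y_0$ and $S$ are proper rational, $\|S\|_\infty\leq1$ and $S_{22}(\infty)=0$. The matrix $\Delta$ is diagonal. Each diagonal entry is some $e^{-s\tau_i}$, or the Laplace transform of an exponential polynomial on some $[0,\tau_i]$ with $L^1$-norm at most one.
\end{lemma}

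\begin{proof}
Let $\ell$ be a scalar strictly proper rational function. Its impulse response $\check\ell$ is an exponential polynomial, which we consider on all of $\R$. Then
\[
e^{-s\tau}\ell(s)+\int_0^\tau\check\ell(t-\tau)e^{-st}\dd t
\]
is strictly proper rational, being the Laplace transform of $\check\ell(\cdot-\tau)$. Polynomials times $e^{-t}$ are dense in $L^1(-\tau,\infty)$. Given $\eta>0$, choose such a function $\check\ell_1$ within distance $\eta$ of $1_{[-\tau,0]}\check\ell$, and apply the preceding observation to $\ell-\ell_1$. This gives
\begin{equation}\label{eq:predictor}
e^{-s\tau}\ell=\rho+e^{-s\tau}\ell_1+\delta,
\end{equation}
where $\rho$ and $\ell_1$ are strictly proper rational, $\|\ell_1\|_\infty\leq\eta$, and the kernel of $\delta$ is an exponential polynomial on $[0,\tau]$ with $L^1$-norm at most $\eta$.

Write $Y=\F(M,\mathsf e)$ with $M$ proper rational and $\mathsf e$ diagonal with entries $e^{-s\tau_i}$, using separate delay channels for $\mathcal B$, $\mathcal A$ and $\mathcal C$. Then $M_{22}(\infty)=0$. The matrix $M_{21}(\infty)$ involves only the channels of $\mathcal B$, and $M_{12}(\infty)$ only those of $\mathcal C$. By rescaling these channels we make both norms at most $\sqrt\gamma/4$. The meromorphic functions
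\begin{gather*}
Y_{12}=M_{12}(I-\mathsf eM_{22})^{-1},\qquad Y_{21}=(I-M_{22}\mathsf e)^{-1}M_{21},\\
Y_{22}=(I-M_{22}\mathsf e)^{-1}M_{22}
\end{gather*}
tend to $M_{12}(\infty)$, $M_{21}(\infty)$ and $0$ at infinity in $\overline{\C_+}$, so they have finitely many poles there. Choose a scalar rational $N$, with $N(\infty)=1$ and poles only at $-1$, such that $NY_{12}$, $NY_{21}$ and $NY_{22}$ are bounded on $\C_+$.

Let $\chi=s/(s+\beta)$ with $\beta>0$. Apply \eqref{eq:predictor} to $\ell=N^{-2}-\chi^2$ in each channel, and collect the resulting $\rho,\ell_1,\delta$ in diagonal matrices. We obtain $\mathsf e=\mathsf e_0+U\Delta V$, where $\mathsf e_0=N^2\rho$ and
\begin{gather*}
U=N\begin{bmatrix}\chi I&\ell_1/\sqrt\eta&\sqrt\eta I\end{bmatrix},\qquad V=N\col(\chi I,\sqrt\eta I,\sqrt\eta I),\\
\Delta=\diag(\mathsf e,\mathsf e,\delta/\eta).
\end{gather*}
Absorbing the rational matrices $\mathsf e_0,U,V$ into $M$ gives $Y=\F(M',\Delta)$, with $M'$ proper rational and $M'_{22}(\infty)=0$. Put $Q=VY_{22}U$. The identities
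\begin{align*}
I-M_{22}\mathsf e_0&=(I-M_{22}\mathsf e)(I+Y_{22}U\Delta V),\\
I-\mathsf e_0M_{22}&=(I+U\Delta VY_{22})(I-\mathsf eM_{22})
\end{align*}
yield
\begin{gather*}
M'_{12}=Y_{12}U(I+\Delta Q)^{-1},\qquad M'_{21}=(I+Q\Delta)^{-1}VY_{21},\\
M'_{22}=(I+Q\Delta)^{-1}Q .
\end{gather*}
On $\overline{\C_+}$ we have $|\chi|\leq1$, and $\chi\to0$ locally uniformly as $\beta\to\infty$. As $\beta\to\infty$ and $\eta\to0$, it follows that $\|Q\|_\infty\to0$ and that the upper limits of $\|Y_{12}U\|_\infty$ and $\|VY_{21}\|_\infty$ are at most $\sqrt\gamma/4$. For suitable $\beta$ and $\eta$, every block of
\[
S=\begin{bmatrix}0&M'_{12}/\sqrt\gamma\\M'_{21}/\sqrt\gamma&M'_{22}\end{bmatrix}
\]
therefore has norm at most $\frac12$ on $\C_+$. The claim follows with $Y_0=M'_{11}$.
\end{proof}

\begin{theorem}\label{thm:same}
Let \eqref{eq:sys} satisfy \eqref{eq:high}. Then $G$ is positive real if and only if it has a pH realization
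\begin{equation}\label{eq:same}
\begin{aligned}
\dot\xi(t)&=\hat A_0\xi(t)+\sum_{i=1}^q\hat A_i\xi(t-\tau_i)+\int_0^{\tau_q}K(\theta)\xi(t-\theta)\dd\theta+\hat Bu(t),\\
y(t)&=\hat B^\top\xi(t),
\end{aligned}
\end{equation}
where $K$ is piecewise an exponential polynomial. If \eqref{eq:port} is strictly feasible, this realization can be chosen of Krasovskii type.
\end{theorem}

\begin{proof}
Let $G$ be positive real. By \eqref{eq:expansion} and \eqref{eq:high}, the matrix $T$ in Lemma~\ref{lem:inverse} is invertible. Both hypotheses are invariant under congruence, so we assume $T=I$. Then $Z-\Pi=-A_{12}(sI-A_{22})^{-1}A_{21}$ tends to zero at infinity in $\overline{\C_+}$.

\emph{Step 1: the port symbol as a contraction.} Choose $c>0$ with $\Re\Pi\geq4cI$ on $i\R$, and hence on $\C_+$. Put $\tilde\Pi=\Pi-2cI$. For small $\varepsilon>0$, the function $\Delta_0=I-\varepsilon\tilde\Pi$ satisfies $\|\Delta_0\|_\infty\leq1$.

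If \eqref{eq:port} holds strictly, we take $c$ so small that it holds strictly for $\tilde\Pi$. With $v=(\Pi_0-2cI)y+\sum_i\Pi_iw_i$, we then have, for small $\varepsilon$,
\[
\|y-\varepsilon v\|^2\leq y^\top\Big(I-\varepsilon\sum_i\Theta_i\Big)y+\varepsilon\sum_iw_i^\top\Theta_iw_i .
\]
In this case $\Delta_0$ is a Krasovskii contraction.

\emph{Step 2: the lossless frequencies.} We claim that
\begin{equation}\label{eq:notch}
\Re Z\geq\Re Z_1\geq c_1|N|^2I\quad\text{on }\C_+
\end{equation}
for some $c_1>0$ and some scalar rational $N$ with $N(\infty)=1$ and poles only at $-1$.

For large $|s|$ we have $\Re Z_1\geq3cI$. Thus $\Re Z_1>0$ on $\C_+$ by the minimum principle, and the real-analytic function $\det\Re Z_1(i\omega)$ has finitely many zeros. Let $\omega_0$ be one of them, and let $s=\sigma+i\omega\in\C_+$ be near $i\omega_0$. Harnack's inequality gives $\Re Z_1(s)\geq c'\sigma I$. Analyticity gives $\Re Z_1(s)\geq(c'|\omega-\omega_0|^{2l}-c''\sigma)I$. Here $c',c''>0$ and $l\geq1$ are suitable constants. A convex combination of the two bounds is at least a positive multiple of $|s-i\omega_0|^{2l}I$. Hence \eqref{eq:notch} holds if $N$ vanishes to order $l$ at each such point.

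\emph{Step 3: a high-pass filter that is almost real.} For $k\in\mathbb N$ and $\beta>1$ put
\[
H_0(s)=\frac1k\sum_{j=1}^k\frac{s}{s+\beta^j},\qquad H=NH_0 .
\]
For $s\in\C_+$, each fraction $s/(s+\beta^j)$ has modulus at most one. All but at most one of them lie within $\beta^{-1/2}$ of $0$ or $1$. Therefore
\[
|H_0(s)|\leq\min\{1,|s|/\beta\},\qquad|\Im H_0(s)|\leq k^{-1}+\beta^{-1/2},\qquad H(\infty)=1 .
\]
We choose $k$ and $\beta$ such that, for some $\gamma>0$,
\begin{equation}\label{eq:margin}
\Re(Z-H^2\tilde\Pi)-\tfrac2\varepsilon(\Im H)^2I\geq2\gamma|N|^2I\quad\text{on }\C_+ .
\end{equation}
To this end, take a small $\eta>0$ and a radius $r$ beyond which $\|Z-\Pi\|\leq\eta$ and $|N-1|\leq\eta$. Let $k^{-1}+\beta^{-1/2}\leq\eta$. For $|s|\geq r$, the left-hand side of \eqref{eq:margin} is
\[
2cI+\big(1-(\Re H_0)^2\big)\Re\tilde\Pi+O(\eta)\geq cI .
\]
For $|s|\leq r$, it is at least $\big(c_1-(r/\beta)^2(\|\tilde\Pi\|_\infty+2/\varepsilon)\big)|N|^2I$ by \eqref{eq:notch}. Since $N$ is bounded, a large $\beta$ gives \eqref{eq:margin}.

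\emph{Step 4: the network.} The function $N^{-2}\big(Z-\Pi+(1-H^2)\tilde\Pi\big)$ has the form required in Lemma~\ref{lem:lumped}, because $N^{-2}$ is proper and $1-H^2$ is strictly proper. Hence
\[
Z=Z_0+H^2\tilde\Pi+\gamma N^2\F(S,\Delta)
\]
with a proper rational $Z_0$. By this identity and \eqref{eq:margin}, $Z_0$ has no poles in $\C_+$ and
\begin{equation}\label{eq:Z0}
\Re Z_0\geq\big(\tfrac2\varepsilon(\Im H)^2+\gamma|N|^2\big)I\quad\text{on }\C_+ .
\end{equation}
Define a proper rational map $M:(y,b_1,b_2)\mapsto(v,a_1,a_2)$ by
\begin{gather*}
a_1=\frac{Hy}{\sqrt\varepsilon},\qquad\begin{bmatrix}f\\a_2\end{bmatrix}=S\begin{bmatrix}\sqrt\gamma Ny\\b_2\end{bmatrix},\\
v=Z_0y+\frac{H^2y}{\varepsilon}-\frac{Hb_1}{\sqrt\varepsilon}+\sqrt\gamma Nf .
\end{gather*}
Then $Z=\F(M,\diag(\Delta_0,\Delta))$ and $M_{22}(\infty)=\diag(0,S_{22}(\infty))=0$. We complete squares and use $\Re H^2-|H|^2=-2(\Im H)^2$ and $\|S\|_\infty\leq1$. This gives
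\begin{align*}
2\Re y^*\Big(\frac{H^2y}{\varepsilon}-\frac{Hb_1}{\sqrt\varepsilon}\Big)+\|b_1\|^2-\|a_1\|^2&\geq-\tfrac4\varepsilon(\Im H)^2\|y\|^2,\\
2\Re y^*\sqrt\gamma Nf+\|b_2\|^2-\|a_2\|^2&\geq-2\gamma|N|^2\|y\|^2 .
\end{align*}
Together with \eqref{eq:Z0}, these inequalities show that $M$ is a passive network. Lemma~\ref{lem:close} gives a pH realization with $\hat A=\Lambda+E\diag(\Delta_0,\Delta)\Gamma$, which has the form \eqref{eq:same}. The matrix $\Delta$ is a Krasovskii contraction, so the last claim follows from Step~1.
\end{proof}

\begin{corollary}\label{cor:one}
Let \eqref{eq:sys} satisfy \eqref{eq:high}. Suppose that $q=1$, or that $m=1$ and the delays are rationally independent. Then $G$ is positive real if and only if it has a realization \eqref{eq:same} of Krasovskii type.
\end{corollary}

\begin{proof}
Let $q=1$. For small $c>0$, the matrix Fej\'er--Riesz theorem gives real $W_0,W_1$ with
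\[
2\Re(\Pi_0+\Pi_1z)-2cI=(W_0+W_1z)^*(W_0+W_1z),\qquad|z|=1 .
\]
Then $\Theta_1=W_1^\top W_1+cI$ solves \eqref{eq:port} strictly. In the second case, Kronecker's theorem gives $\Pi_0>\sum_{i\geq1}|\Pi_i|$. We take each $\Theta_i$ slightly larger than $|\Pi_i|$.
\end{proof}

\subsection{Necessity of the port LMI}

The LMI \eqref{eq:port} cannot be avoided by adding states or changing the delays.

\begin{proposition}\label{prop:necessary}
If the transfer function of \eqref{eq:sys} has a realization of Krasovskii type, then $\hat B^\top\hat A_0\hat B=-\Pi_0$ and \eqref{eq:port} is feasible.
\end{proposition}

\begin{proof}
Comparing \eqref{eq:expansion} for the two realizations gives $\hat B^\top\hat B=CB$ and $\hat B^\top\hat A(i\omega)\hat B+\Pi(i\omega)\to0$ as $|\omega|\to\infty$. The mass of a finite measure at $\theta$ is the mean value of $e^{i\omega\theta}$ times its Fourier transform. Hence $\hat B^\top\hat A_0\hat B=-\Pi_0$ and $\mu(\{\tau_i\})\hat B^\top K(\tau_i)\hat B=-\Pi_i$. In \eqref{eq:kras}, take $\xi=\hat By$, $w(\tau_i)=\hat Bw_i$ and $w=0$ elsewhere. This gives \eqref{eq:port} with $\Theta_i=\mu(\{\tau_i\})\hat B^\top\Theta(\tau_i)\hat B$.
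\end{proof}

The following example shows that feasibility of \eqref{eq:port} is not sufficient, and that \eqref{eq:high} cannot be dropped from Corollary~\ref{cor:one}.

\begin{example}\label{ex:one}
Let $c=60$ and consider the system with one delay
\begin{align*}
\dot y(t)&=u(t)-x_1(t)-x_2(t)+2x_3(t-\tau),\\
\dot x_1(t)&=-cx_1(t)+y(t),\\
\dot x_2(t)&=-cx_2(t)+(c-4)x_1(t)-4x_1(t-\tau),\\
\dot x_3(t)&=-cx_3(t)+x_1(t-\tau).
\end{align*}
With $z=e^{-s\tau}$ we have $G=(s+Z)^{-1}$, where
\[
Z=\frac{s+2c-r(z)}{(s+c)^2},\qquad r(z)=4+4z+2z^2 .
\]
For $|z|=1$ we have $\Re r=1+|1+z+z^2|^2\geq1$ and $|r|\leq10$. Hence, for $s=i\omega$,
\begin{align*}
|s+c|^4\Re Z&=2c^3+(\omega^2-c^2)\Re r-2c\omega\Im r\\
&\geq c^2\big(2c-|r|^2/\Re r\big)>0 .
\end{align*}
Since $Z$ is bounded on $\C_+$, the function $G$ is positive real for every $\tau>0$. Its port symbol is zero, so \eqref{eq:port} is feasible.

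Suppose that $G$ has a realization of Krasovskii type for some $\tau$. After an orthogonal change of basis, $\hat B=e_1$. Proposition~\ref{prop:necessary} gives $e_1^\top\hat A_0e_1=0$, and then \eqref{eq:kras} gives $\Theta e_1=0$ almost everywhere. Thus $(e_1,0)$ and $(0,\varphi e_1)$, for every bounded scalar $\varphi$, are null vectors of the semi-definite form \eqref{eq:kras}. It follows that $(\hat A_0+\hat A_0^\top)e_1=0$, $e_1^\top K=0$ and $Ke_1=0$.

Consequently $Z=b^\top(sI-\hat A_{22})^{-1}b$ with a constant vector $b$, and this realization is again of Krasovskii type. However, $Z$ is the transfer function of a system \eqref{eq:sys} with delays $\tau,2\tau$ and port symbol $r$. Proposition~\ref{prop:necessary} now requires $8\geq\Theta_1+16/\Theta_1+\Theta_2+4/\Theta_2\geq12$, a contradiction.
\end{example}

\section{Delay-independent passivity}\label{sec:independent}

In this section, we seek one realization, without distributed terms, that is valid for all values of the delay. We first recall a matrix version of a theorem of Cassels \cite{Cassels}; see also \cite{Tignol}. We include the short proof.

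\begin{lemma}\label{lem:squares}
Let $\Psi(\omega,t)$ be a Hermitian matrix polynomial that is positive semi-definite on $\R^2$ and has degree at most $2\nu$ in $t$. Then $\Psi=Q^*Q$, where $Q$ is a matrix polynomial of degree at most $\nu$ in $t$ whose coefficients are complex rational functions of $\omega$.
\end{lemma}

\begin{proof}
The matrix $\Psi$ is a constant compression of its real representation, so we may assume that it is real. Put $\mathbb K=\R(\omega)$. Diagonalization by congruence and Artin's solution of Hilbert's seventeenth problem give $\Psi=Q^\top Q$ over $\mathbb K(t)$.

Let $\mathcal L$ be the $\mathbb K[t]$-module spanned by the columns of $Q$. Scalar products of its elements are polynomials in $t$. Let $\mathcal L_0$ be the module of polynomial vectors and put $\iota=\dim_{\mathbb K}\mathcal L/(\mathcal L\cap\mathcal L_0)<\infty$.

If $\iota>0$, pick $x\in\mathcal L\setminus\mathcal L_0$. Write $x=x_0+v$, where $x_0\in\mathcal L_0$ and $v$ is strictly proper with least common denominator $d$. Then $d_1=d\,v^\top v=d(x^\top x-2x^\top x_0+x_0^\top x_0)$ is a nonzero polynomial with $\deg d_1<\deg d$. The reflection $U=I-2vv^\top/(v^\top v)$ satisfies
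\[
Ux=x_0-(x^\top x-x_0^\top x_0)\frac{dv}{d_1},\qquad Uw=w-2(x^\top w-x_0^\top w)\frac{dv}{d_1}.
\]
Thus $U$ maps $(\mathcal L\cap\mathcal L_0)+\mathbb K[t]x$, which has codimension $\iota-\deg d$ in $\mathcal L$, into $\mathcal L_0+\mathbb K[t]\,dv/d_1$. In the latter module, $\mathcal L_0$ has codimension at most $\deg d_1$. Replacing $Q$ by $UQ$ therefore decreases $\iota$. After finitely many steps $Q$ is polynomial in $t$. The degree bound follows from the diagonal of $Q^\top Q$.
\end{proof}

Steps 2 and 3 of the next proof follow Kummert's construction \cite{Kummert,Knese}. Step 4 shows that the resulting system is retarded.

\begin{theorem}\label{thm:independent}
Let $\tau_i=i\tau$ for $i=1,\dots,q$ in \eqref{eq:sys}. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The transfer function is positive real for every $\tau>0$.
\item[\rm(ii)] There are real matrices $\Lambda,E,\Gamma,\hat B$ and a nilpotent $D\in\R^{k\times k}$ with $k\leq mnq$, all independent of $\tau$ and satisfying \eqref{eq:closed}, such that
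\[
\dot\xi(t)=\Lambda\xi(t)+\sum_{j=1}^kED^{j-1}\Gamma\xi(t-j\tau)+\hat Bu(t),\qquad y(t)=\hat B^\top\xi(t),
\]
is a pH realization of the transfer function for every $\tau>0$.
\end{itemize}
A storage function of the system in {\rm(ii)} is
\[
\tfrac12\|\xi(t)\|^2+\tfrac12\int_{t-\tau}^t\|a(\theta)\|^2\dd\theta,\qquad a(t)=\sum_{j=0}^{k-1}D^j\Gamma\xi(t-j\tau).
\]
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). The last claim is \eqref{eq:closed} with $b=a(t-\tau)$.

Assume (i). Lemma~\ref{lem:inverse} gives a rational function $Z(s,z)$ such that $Z(s,e^{-s\tau})$ is positive real for every $\tau$. Write $Z=P/p$, where the real polynomial $p$ is the least common denominator. It divides $\det(sI-A_{22}(z))$, so we may take it monic in $s$. With $\nu=nq$ we have
\[
p=\sum_{j=0}^\nu p_j(s)z^j,\qquad P=\sum_{j=0}^\nu P_j(s)z^j .
\]
By coprimality, $p$ and $P$ vanish simultaneously at only finitely many points. Below, statements about $\omega\in\R$ hold up to finitely many exceptions.

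\emph{Step 1: long delays.} Suppose that $p_0(s_0)=0$ with $s_0\in\C_+$. By Hurwitz's theorem, $p(s,e^{-s\tau})$ has zeros $s_\tau\to s_0$ as $\tau\to\infty$. The points $(s_\tau,e^{-s_\tau\tau})$ tend to $(s_0,0)$ without being equal to it. Eventually $P$ does not vanish at them, so $Z(s,e^{-s\tau})$ has a pole in $\C_+$. This is impossible. Hence $p_0\neq0$ on $\C_+$, and letting $\tau\to\infty$ shows that $Z(s,0)$ is positive real.

Next take $s=i\omega+\lambda/\tau$ with $\lambda\in\C_+$, and let $\tau\to\infty$ with $\omega\tau\in2\pi\mathbb Z$. We obtain $\Re Z(i\omega,z)\geq0$ for $|z|<1$ away from the zeros of $p(i\omega,\cdot)$. Thus $Z(i\omega,\cdot)$ has no poles in the unit disc, and $p(i\omega,\cdot)$ has no zeros there.

\emph{Step 2: a rational weight.} We suppress the argument $s=i\omega$. On $|z|=1$ we have $\bar pP+pP^*\geq0$. Substitute $z=(1+it)/(1-it)$, multiply by $(1+t^2)^\nu$ and apply Lemma~\ref{lem:squares}. This gives $\bar pP+pP^*=L^*L$ on the circle, where $L=Q/(1-it)^\nu$ is rational in $\omega$ and polynomial of degree at most $\nu$ in $z$. Polynomial division yields
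\begin{equation}\label{eq:kernel}
\overline{p(\zeta)}P(z)+p(z)P(\zeta)^*-L(\zeta)^*L(z)=(1-\bar\zeta z)\Upsilon(\zeta)^*\Theta(\omega)\Upsilon(z),
\end{equation}
where $\Upsilon(z)=\col(I,zI,\dots,z^{\nu-1}I)$ and $\Theta$ is Hermitian and rational in $\omega$.

The function $\Sigma=\col(I-Z,\sqrt2L/p)(I+Z)^{-1}$ is rational in $z$, analytic in the disc and isometric on the circle. Its Pick kernel $(I-\Sigma(\zeta)^*\Sigma(z))/(1-\bar\zeta z)$ is therefore positive semi-definite. By \eqref{eq:kernel}, this kernel is congruent to $2\Upsilon(\zeta)^*\Theta\Upsilon(z)$. Hence $\Theta(\omega)\geq0$.

For $c=\col(c_0,\dots,c_\nu)$ put $c_-=\col(c_0,\dots,c_{\nu-1})$ and $c_+=\col(c_1,\dots,c_\nu)$. Comparing coefficients in \eqref{eq:kernel} gives
\begin{equation}\label{eq:form}
2\Re\Big(\sum_jp_jc_j\Big)^*\Big(\sum_jP_jc_j\Big)+c_+^*\Theta c_+-c_-^*\Theta c_-\geq0 .
\end{equation}
As $p$ and $P$ are real, $\overline{\Theta(-\omega)}$ also satisfies \eqref{eq:form}. After averaging, $\Theta$ is a real rational function of $s=i\omega$. Youla's factorization theorem \cite{Youla} then gives $\Theta(\omega)=V(i\omega)^*V(i\omega)$. Here $V$ is real rational with $k\leq m\nu$ rows, and both $V$ and a rational right inverse of $V$ are analytic in $\C_+$.

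\emph{Step 3: the network.} Define rational matrices $\mathcal X$ and $\mathcal Y$ by
\[
\mathcal Xc=\begin{bmatrix}\sum_jp_jc_j\\Vc_+\end{bmatrix}=:\begin{bmatrix}y\\b\end{bmatrix},\qquad\mathcal Yc=\begin{bmatrix}\sum_jP_jc_j\\Vc_-\end{bmatrix}=:\begin{bmatrix}v\\a\end{bmatrix}.
\]
The matrix $\mathcal X$ is block triangular with diagonal blocks $p_0I$ and $V$. It therefore has a rational right inverse $\mathcal X^+$ that is analytic in $\C_+$. Put $M=\mathcal Y\mathcal X^+$.

On $i\R$, the form \eqref{eq:form} equals $2\Re y^*v+\|b\|^2-\|a\|^2$. If $\mathcal Xc=0$, then $a=0$ and $c$ is a null vector of this form. Pairing $c$ with arbitrary vectors gives $v=0$, since $\mathcal X$ is onto. Thus $M\mathcal X=\mathcal Y$ on $i\R$, and hence identically. Moreover, the inequality \eqref{eq:network} holds on $i\R$. Taking $c_j=z^jI/p$ gives
\begin{equation}\label{eq:lurking}
\begin{bmatrix}Z\\V\Upsilon/p\end{bmatrix}=M\begin{bmatrix}I\\zV\Upsilon/p\end{bmatrix}.
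\end{equation}
Hence $Z=\F(M,zI)$, and $M_{11}=Z(\cdot,0)$ is proper and positive real.

It follows that the Cayley transform $S$ of $M$ is rational, analytic in $\C_+$ and contractive on $i\R$. So $S$ is proper and contractive on $\C_+$. The blocks of $M$ are sums and products of blocks of $S$ and of $(I+S_{11})^{-1}=\frac12(I+M_{11})$. Thus $M$ is proper, and it is a passive network.

\emph{Step 4: nilpotency.} Fix a large real $s$. Let $w^*M_{22}(s)=\lambda w^*$ with $w\neq0$ and $\lambda\neq0$. The second row of \eqref{eq:lurking} gives
\[
(1-\lambda z)\,w^*V(s)\Upsilon(z)=p(s,z)\,w^*M_{21}(s).
\]
The left-hand side is a nonzero polynomial in $z$, because $V(s)$ has full row rank. Hence $w^*M_{21}(s)\neq0$ and $p(s,1/\lambda)=0$. Since $p$ is monic in $s$, the zeros of $p(s,\cdot)$ leave every bounded set as $s\to\infty$. All eigenvalues of $M_{22}(s)$ therefore tend to zero, and $D=M_{22}(\infty)$ is nilpotent. Lemma~\ref{lem:close} with $\Delta=e^{-s\tau}I$ gives (ii).
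\end{proof}

By Example~\ref{ex:one}, the cross terms between different lags in this storage function cannot be omitted in general, even for $q=1$. The next example, based on Parrott's construction \cite{Parrott}, shows that the theorem does not extend to independent delays.

\begin{example}\label{ex:two}
Let $P_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $P_2=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $z_i=e^{-s\tau_i}$. Define $G$ by
\[
G^{-1}=\frac{s}{20}I_4+\begin{bmatrix}I_2&-\frac45X\\0&I_2\end{bmatrix},\qquad X=\frac{1-s}{1+s}I_2+z_1P_1+z_2P_2 .
\]
This is the transfer function of a system \eqref{eq:sys} with $n=6$ and $q=2$. The Frobenius norm gives $\|X\|\leq\sqrt6<\frac52$ on $\overline{\C_+}$. Hence $G$ is positive real and satisfies \eqref{eq:high} for all delays.

Suppose that, for one pair of rationally independent delays, $G$ has a pH realization in which $\hat A$ is a polynomial in $z_1,z_2$. Then $G=\hat B^\top(sI-\hat A(z_1,z_2))^{-1}\hat B$ identically in $(s,z_1,z_2)$. By Kronecker's theorem, $\Re\hat A\leq0$ on the torus, and hence on the bidisc.

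Put $E_0=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $T_0=I_2\otimes E_0$ and $T_i=P_i\otimes E_0$. All products of two of these contractions vanish. We may therefore substitute $(I-2T_0,T_1,T_2)$ for $(s,z_1,z_2)$ in rational functions that are regular at $(1,0,0)$. By And\^o's theorem \cite{Ando}, $T_1$ and $T_2$ have commuting unitary dilations, so $\Re\hat A(T_1,T_2)\leq0$. Also $0\leq\Re(I-2T_0)\leq2I$. Hence the substituted $G$ and $G^{-1}$ have nonnegative real part.

However, $X$ becomes $\Xi\otimes E_0$, where $\Xi=I+P_1\otimes P_1+P_2\otimes P_2$ has the eigenvalue $3$. The smallest eigenvalue of the substituted $\Re G^{-1}$ is thus at most $\frac1{10}+1-\frac65<0$, a contradiction.

This system also has no realization of Krasovskii type for any $\tau_1<\tau_2$. Indeed, \eqref{eq:port} implies $\Re(\Pi_0\otimes I+\sum_i\Pi_i\otimes U_i)\geq0$ for all orthogonal $U_i$. For $U_i=-P_i$ this matrix is $400\left[\begin{smallmatrix}I&2\Xi/5\\2\Xi/5&I\end{smallmatrix}\right]$, which is indefinite. Nevertheless, Theorem~\ref{thm:same} provides a pH realization \eqref{eq:same} for every pair of delays.
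\end{example}

\section{Applications}\label{sec:applications}

In this section, we apply Theorem~\ref{thm:same} to two situations from \cite{EG}.

\subsection{Mechanical systems with delayed stiffness}

Consider
\begin{equation}\label{eq:mech}
M\ddot x(t)+D\dot x(t)+K_0x(t)+\sum_{i=1}^qK_ix(t-\tau_i)=Fu(t),\qquad y(t)=F^\top\dot x(t),
\end{equation}
with $M>0$, $D>0$, an injective $F$ and arbitrary real matrices $K_i$.

\begin{proposition}
For any fixed delays, the transfer function of \eqref{eq:mech} is positive real if and only if it has a realization \eqref{eq:same} of Krasovskii type.
\end{proposition}

\begin{proof}
Here $\Pi_0=F^\top M^{-1}DM^{-1}F>0$ and $\Pi_i=0$ for $i\geq1$. Small positive multiples of $I$ solve \eqref{eq:port} strictly, so Theorem~\ref{thm:same} applies.
\end{proof}

The oscillator of \cite[Section~4.2]{EG} is $m\ddot x+d\dot x+kx+akx(t-\tau)=u$, $y=\dot x$, with positive constants. It satisfies $\Re G(i\omega)^{-1}=d-ak\sin(\omega\tau)/\omega$. The sufficient condition $ak\tau\leq d$ obtained there is thus also necessary. In this range, a realization of Krasovskii type is, up to a scaling of the state,
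\[
\dot x=y,\qquad m\dot y=-k(1+a)x-dy+ak\int_0^\tau y(t-\theta)\dd\theta+u .
\]
Its Hamiltonian
\[
\tfrac12my^2+\tfrac12k(1+a)x^2+\tfrac12ak\int_0^\tau(\tau-\theta)y(t-\theta)^2\dd\theta
\]
is the storage function found in \cite{EG}.

The distributed term is unavoidable. A pH realization with finitely many point delays would give an identity between exponential polynomials. Both this identity and the inequality $\Re\hat A\leq0$ persist when all delays are multiplied by a common positive factor. The oscillator would then be positive real for every $\tau$, which is false.

\subsection{A passive output with memory}

In \cite[Example~2.7]{EG}, the system $\dot x(t)=-\frac12x(t)-x(t-1)+u(t)$ is shown to be passive for the output $y_{\rm p}(t)=x(t)-\int_{t-1}^tx(\theta)\dd\theta$, but not for $y=x$. Introduce the state $\zeta$ with $\dot\zeta(t)=x(t)-x(t-1)$. For zero initial data we have $y_{\rm p}=x-\zeta$, and we obtain a system \eqref{eq:sys} with $\Pi_0=\frac32$ and $\Pi_1=0$.

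This system has a hidden mode at $0$ and a lossless frequency at $0$, both of which Corollary~\ref{cor:one} allows. Hence $y_{\rm p}$ is the colocated output of a pH system of Krasovskii type with memory one.

\section{Conclusion}

For retarded systems without feedthrough, positive realness is equivalent to the existence of a pH realization with finite-memory damping. Under the high-frequency condition \eqref{eq:high}, the memory need not grow. The port LMI decides whether a Hamiltonian of Krasovskii type is available, except when it is feasible but not strictly feasible. Delay-independent positive realness yields a delay-independent realization with point delays in the commensurate case, but not in general for two independent delays.

We have not characterized the borderline case of the port LMI. We also do not know whether the kernel in Theorem~\ref{thm:general} can always be a measure, or whether its memory can be bounded in terms of $n$ and $\tau_q$. Bounds on the state dimension are a further topic for future work.

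\end{document}
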